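\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{thm}{\bf Theorem}[section]
\newtheorem{lem}{\bf Lemma}[section]
\newtheorem{exam}{\bf Example}[section]
\newtheorem{rem}{\bf Remark}
\newenvironment{proof}{{\noindent\it Proof}\quad}{\hfill $\square$\par}
\numberwithin{equation}{section}

\newcommand{\T}{{\mathrm T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\bt}{\bar\theta}

\title{Total Least Squares for the Separable Model $AXC^{\T}\approx B$:\\
A Sharp Threshold and a Randomized Core Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the total least squares (TLS) problem for $AXC^\T\approx B$, where $A$, $C$ and $B$ are all corrected in the Frobenius norm and the corrected factors have ranks at most $p$ and $q$. Put $\rho_A=\sigma_{p+1}([A,B])/\sigma_p(A)$ and $\rho_C=\sigma_{q+1}([C,B^\T])/\sigma_q(C)$. If $\rho_A^2+\rho_C^2<1$, then the optimal correction is unique, alternating minimization converges to it from every start, and a convex relaxation is exact. This threshold is sharp: under any fixed positive bounds on $\rho_A$ and $\rho_C$ whose squares sum to more than one, the optimal value is NP-hard to approximate within some constant factor. For arbitrary data, a randomized core reduction finds a correction whose expected squared norm is at most $(1+\sqrt2)/2$ times the infimum, plus a prescribed tolerance. The relaxation and the reduction take expected polynomial time in exact arithmetic, with the SVD as a basic operation. The hardness and the approximation ratio carry over to low-rank approximation with a single missing block.
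\end{abstract}

\section{Introduction}\label{sec_int}

Consider the separable linear model
\begin{equation}\label{model}
AXC^\T\approx B,\qquad A\in\mathbb R^{m\times m'},\quad C\in\mathbb R^{n\times n'},\quad B\in\mathbb R^{m\times n}.
\end{equation}
It is the discrete form of a two-dimensional integral equation with a product kernel, as in image deblurring and NMR relaxometry. When all three matrices contain errors, the corresponding TLS problem is
\begin{equation}\label{TLS}
\begin{gathered}
f_*=\inf_{E,F,G,X}\ \|E\|_F^2+\|F\|_F^2+\|G\|_F^2,\\
\text{subject to }(A+E)X(C+F)^\T=B+G,\quad \rank(A+E)\le p,\quad \rank(C+F)\le q,
\end{gathered}
\end{equation}
where $1\le p\le\min\{m,m'\}$ and $1\le q\le\min\{n,n'\}$. We call the problem \emph{untruncated} if $p=m'$ and $q=n'$. Smaller ranks are used for ill-posed problems, as in the truncated TLS method \cite{FGHO}.

For the one-sided model $AX\approx B$ with $p$ columns in $A$, one singular value decomposition (SVD) gives the optimal value. The solution exists and is unique if $\sigma_{p+1}([A,B])<\sigma_p(A)$ \cite{GVL,VHV}. For a single right-hand side, the core problem of Paige and Strako\v{s} \cite{PS} explains the remaining cases. Zhang and Wei \cite{ZW} build an approximate core problem from a randomized SVD. They apply it to \eqref{model} by treating $C\otimes A$ as an unstructured matrix, observe that the required rank becomes large, and ask for a randomized method that uses the structure. Problem \eqref{TLS} is the version of their problem in which the corrected operator remains a Kronecker product. We do not impose Toeplitz structure on the factors.

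Much less is known about \eqref{TLS}. Kukush, Markovsky and Van Huffel \cite{KMV} studied the model statistically and replaced the TLS estimator, which is inconsistent in their setting, by an adjusted one. Hn\v{e}tynkov\'a, Ple\v{s}inger and \v{Z}\'akov\'a \cite{HPZ1,HPZ2} gave the TLS formulation and an exact core reduction for bilinear and multilinear models. That reduction removes redundant data, but the nonconvex problem that remains still has to be solved. To our knowledge, there is no counterpart of the classical uniqueness condition for \eqref{TLS}, and its computational complexity has not been determined. The best general polynomial-time guarantee we know is elementary: two separate one-sided TLS problems give the factor $2$, by the argument used for the truncated higher-order SVD \cite{DDV}.

Several related problems have been treated. Sketching algorithms exist for unstructured TLS \cite{DSWY} and for Kronecker regression with exact factors \cite{DJSSW}. Structured TLS for deblurring is solved locally in \cite{PO}, and globally for simultaneously diagonalizable structures in \cite{BBK}. Cifuentes \cite{Cif} gives a semidefinite relaxation for affinely structured TLS that is exact at sufficiently low noise. For $p=q$, problem \eqref{TLS} is a low-rank approximation with one missing block (Remark~\ref{rem_block}), also known as linked matrix factorization \cite{OL}. Missing data make low-rank approximation NP-hard when the pattern is arbitrary \cite{GG}. For patterns with few distinct rows and columns, there are $(1+\varepsilon)$-approximations whose running time is exponential in the rank \cite{RSW}.

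In this paper we locate the boundary between the easy and the hard instances of \eqref{TLS} in terms of the two one-sided ratios
\begin{equation}\label{rho}
\rho_A=\frac{\sigma_{p+1}([A,B])}{\sigma_p(A)},\qquad
\rho_C=\frac{\sigma_{q+1}([C,B^\T])}{\sigma_q(C)}.
\end{equation}
\begin{itemize}
\item If $\rho_A^2+\rho_C^2<1$, the optimal correction is unique. It is obtained from a convex program, or by alternating minimization from any start (Theorem~\ref{thm_exact}). For $q=n$ we have $\rho_C=0$, and this is the classical condition.
\item For any fixed $r_A,r_C>0$ with $r_A^2+r_C^2>1$, it is NP-hard to approximate $f_*$ within some constant factor on the instances with $\rho_A<r_A$ and $\rho_C<r_C$ (Theorem~\ref{thm_hard}).
\item For all data, a randomized algorithm achieves the ratio $(1+\sqrt2)/2<1.2072$ in expectation, up to an additive tolerance and without increasing the ranks (Theorem~\ref{thm_ratio}).
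\end{itemize}
The relaxation uses the concavity of the parallel sum \cite{AD,Ando}. The rounding borrows from the Lov\'asz extension \cite{Lov} and from pipage rounding \cite{AS}, and adds an SVD step that makes it work for subspaces.

Section~\ref{sec_alg} develops the algorithm and Section~\ref{sec_error} analyzes it. Section~\ref{sec_ex} constructs the examples that show the sharpness of the threshold, and Section~\ref{sec_con} lists what remains open.

We write $\|\cdot\|$ for the spectral norm, $\dist$ for the distance in the Frobenius norm, and $\preceq$ for the semidefinite order. Eigenvalues $\lambda_k$ and singular values $\sigma_k$ are in decreasing order, and singular values beyond the size of a matrix are zero. A ratio in \eqref{rho} with zero denominator is $+\infty$. Projectors are orthogonal, $P^\perp=I-P$, and $\bt=1-\theta$. We abbreviate
\[
\begin{gathered}
M=AA^\T+BB^\T,\qquad N=CC^\T+B^\T B,\\
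\alpha=\sigma_p^2(A),\quad \gamma=\sigma_q^2(C),\quad
\tau_A=\sigma_{p+1}([A,B]),\quad \tau_C=\sigma_{q+1}([C,B^\T]).
\end{gathered}
\]
Operation counts for the algorithms assume exact real arithmetic, with an SVD available at polynomial cost. The hardness result is in the usual bit model.

\section{Randomized Algorithm}\label{sec_alg}

Below, $P$ and $Q$ denote projectors of ranks $p$ and $q$ on $\mathbb R^m$ and $\mathbb R^n$. Define
\begin{equation}\label{f}
\begin{split}
f(P,Q)&=\|P^\perp A\|_F^2+\|Q^\perp C\|_F^2+\|B-PBQ\|_F^2\\
&=\tr(P^\perp M)+\tr(Q^\perp N)-\|P^\perp BQ^\perp\|_F^2 .
\end{split}
\end{equation}
We first eliminate the corrections from \eqref{TLS}.

\begin{lem}\label{lem_sub}
We have $f_*=\min f(P,Q)$. From any pair $(P,Q)$ one obtains feasible corrections of cost arbitrarily close to $f(P,Q)$. If $\rank(PA)=p$ and $\rank(QC)=q$, this cost is attained by
\begin{equation}\label{sol}
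A+E=PA,\quad C+F=QC,\quad B+G=PBQ,\quad X=(PA)^\dag B\big((QC)^\dag\big)^\T .
\end{equation}
Every optimal correction $(E,F,G)$ has the form \eqref{sol} for some minimizer of $f$.
\end{lem}

\begin{proof}
Given a feasible correction, choose $P$ and $Q$ whose ranges contain those of $A+E$ and $C+F$. Then $P^\perp E=-P^\perp A$, $Q^\perp F=-Q^\perp C$ and $B+G=P(B+G)Q$. The cost is therefore
\[
f(P,Q)+\|PE\|_F^2+\|QF\|_F^2+\|PGQ\|_F^2 .
\]
Conversely, \eqref{sol} is feasible when $PA$ and $QC$ have ranks $p$ and $q$. If they do not, arbitrarily small perturbations within the ranges of $P$ and $Q$ give them these ranks. All the claims follow.
\end{proof}

Fix $\theta\in(0,1)$. A \emph{splitting} is a pair of matrices $T_1,T_2$ with $B=\theta T_1+\bt T_2$. Associated with it are
\begin{equation}\label{MN}
M'=M-\theta T_1T_1^\T,\qquad N'=N-\bt\,T_2^\T T_2 .
\end{equation}
The following identity underlies both the algorithm and the hard examples.

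\begin{lem}\label{lem_split}
For every splitting, $f(P,Q)=\tr(P^\perp M')+\tr(Q^\perp N')+\Delta(P,Q)$, where
\[
\Delta(P,Q)=\theta\|P^\perp T_1Q\|_F^2+\bt\|PT_2Q^\perp\|_F^2+\theta\bt\|P^\perp(T_1-T_2)Q^\perp\|_F^2 .
\]
\end{lem}

\begin{proof}
By \eqref{f}, the remainder is $\theta\|P^\perp T_1\|_F^2+\bt\|T_2Q^\perp\|_F^2-\|P^\perp BQ^\perp\|_F^2$. Decompose the first term along $Q,Q^\perp$ and the second along $P,P^\perp$. Then apply $\theta a^2+\bt b^2-(\theta a+\bt b)^2=\theta\bt(a-b)^2$ to the entries of $P^\perp T_1Q^\perp$ and $P^\perp T_2Q^\perp$.
\end{proof}

We now relax $(P^\perp,Q^\perp)$ to a pair of symmetric matrices in the convex set
\[
\mathcal F=\{(Y,Z):\ 0\preceq Y\preceq I_m,\ \ 0\preceq Z\preceq I_n,\ \ \tr Y=m-p,\ \ \tr Z=n-q\},
\]
and take the best bound over all splittings,
\begin{equation}\label{h}
h_\theta(Y,Z)=\max_{\theta T_1+\bt T_2=B}\ \tr(YM')+\tr(ZN').
\end{equation}

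\begin{lem}\label{lem_h}
The function $h_\theta$ is convex on $\mathcal F$. Let $Y=\sum y_iu_iu_i^\T$ and $Z=\sum z_jv_jv_j^\T$ be spectral decompositions, and let $\beta_{ij}=u_i^\T Bv_j$. Then, with $0/0=0$,
\begin{equation}\label{hform}
h_\theta(Y,Z)=\tr(YAA^\T)+\tr(ZCC^\T)+\sum_{i,j}\Big(y_i+z_j-\frac{y_iz_j}{\bt y_i+\theta z_j}\Big)\beta_{ij}^2 .
\end{equation}
In particular, $h_\theta(P^\perp,Q^\perp)=f(P,Q)$ and $\min_{\mathcal F}h_\theta\le f_*$.
\end{lem}

\begin{proof}
A maximum of linear functions is convex. In the two eigenbases, \eqref{h} decouples into the scalar problems $\min\{\theta ya^2+\bt zb^2:\theta a+\bt b=\beta\}$. The minimum is $\beta^2yz/(\bt y+\theta z)$. It is attained at $(a,b)=\beta(z,y)/(\bt y+\theta z)$, or at any feasible point if $y=z=0$. This gives \eqref{hform}. For $y_i,z_j\in\{0,1\}$ the bracket in \eqref{hform} equals $\max\{y_i,z_j\}$, so the sum is $\|B-PBQ\|_F^2$.
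\end{proof}

The maximizing splitting supplies the subgradient $(M',N')$, and
\[
0\le h_\theta\le\omega:=\|A\|_F^2+\|C\|_F^2+2\|B\|_F^2\quad\text{on }\mathcal F .
\]
Hence the ellipsoid method \cite{GLS} minimizes $h_\theta$ to additive accuracy $\varepsilon$ in a number of operations polynomial in the dimensions and $\log(2+\omega/\varepsilon)$.

\subsection{Randomized Core Reduction}

It remains to turn $(Y,Z)$ into projectors of the prescribed ranks. In the notation of Lemma~\ref{lem_h}, put
\begin{equation}\label{fhat}
\hat f(Y,Z)=\tr(YAA^\T)+\tr(ZCC^\T)+\sum_{i,j}\max\{y_i,z_j\}\,\beta_{ij}^2 .
\end{equation}
This does not depend on the choice of eigenvectors, and $\hat f(P^\perp,Q^\perp)=f(P,Q)$. Cutting both spectra at one uniformly random point would give expected cost $\hat f$, but the ranks would be correct only on average. We move the eigenvalues gradually instead.

A \emph{level} is a number $t\in(0,1)$ that is an eigenvalue of $Y$ or of $Z$. Its \emph{type} is the vector $g\in\mathbb Z^2$ of its multiplicities in $Y$ and in $Z$. By an SVD we can choose orthonormal bases $U_t$ and $V_t$ of the two eigenspaces such that $U_t^\T BV_t$ is diagonal. The level then falls into \emph{elementary cores}: pairs formed by the $i$-th columns of $U_t$ and $V_t$, of type $(1,1)$, and leftover columns of $U_t$ or $V_t$, of type $(1,0)$ or $(0,1)$. The matrix $B$ does not couple different cores of the same level, so they can be moved apart without changing $\hat f$ on average. This is done in Algorithm~\ref{alg_round}.

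\begin{algorithm}[ht]
\caption{Randomized core reduction}\label{alg_round}
\begin{algorithmic}[1]
\Require $B$ and $(Y,Z)\in\mathcal F$.
\Ensure Projectors $P$ and $Q$ of ranks $p$ and $q$.
\While{there are levels $t_1<\dots<t_s$, $s\ge1$, with types $g_1,\dots,g_s$,}
\If{$g_1,\dots,g_s$ are linearly dependent} \Comment{merge}
\State Choose $w\neq0$ with $\sum_r w_rg_r=0$.
\State Let $[-\xi_-,\xi_+]=\{\xi:\ 0\le t_1+\xi w_1\le\dots\le t_s+\xi w_s\le1\}$.
\State Draw $\xi\in\{-\xi_-,\xi_+\}$ with mean zero, and replace each $t_r$ by $t_r+\xi w_r$.
\Else \Comment{split}
\State Compute the elementary cores $e$ of all levels, and their types $g_e$.
\State Choose $w_e\in\{0,\pm1\}$, two or three of them nonzero, with $\sum_e w_eg_e=0$.
\State Draw $\xi=\pm1/(2mn)$ by a fair coin, and add $\xi w_e$ to the eigenvalues of each core $e$.
\EndIf
\EndWhile
\State $P=I-Y$, $Q=I-Z$.
\end{algorithmic}
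\end{algorithm}

\begin{lem}\label{lem_round}
Algorithm~\ref{alg_round} is well defined and stops after $O((m+n)m^2n^2)$ steps in expectation. Its output has ranks $p$ and $q$, and $\mathbb E f(P,Q)=\hat f(Y,Z)$, where $(Y,Z)$ is the input.
\end{lem}

\begin{proof}
Both kinds of step preserve $\tr Y$ and $\tr Z$. Hence $\sum_r t_rg_r\in\mathbb Z^2$ throughout. In a merge, $\xi_-$ and $\xi_+$ are positive and finite, and the number of levels drops.

In a split, $s\le2$ and the types are independent. By Cramer's rule the levels are fractions with a common denominator at most $mn$. So the numbers $0,t_1,\dots,t_s,1$ are at least $1/(mn)$ apart, and the step stays in $\mathcal F$.

Next we show that $w$ exists in a split. If two cores have the same type, or if all three types occur, the choice is clear. Otherwise there are at most two cores, and their types are distinct. Any two of $(1,1),(1,0),(0,1)$ form a basis of $\mathbb Z^2$. The relation $\sum_e t_eg_e\in\mathbb Z^2$, where $t_e$ is the level of $e$, then forces $t_e\in\mathbb Z$, a contradiction.

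During a step the eigenvectors are fixed. For each pair $(i,j)$, either $y_i-z_j$ does not change sign between the two possible values of $\xi$, or $u_i$ and $v_j$ lie in different cores of one level, in which case $\beta_{ij}=0$. Thus $\hat f$ is affine in $\xi$. Since $\mathbb E\xi=0$, the successive values of $\hat f$ form a bounded martingale.

The quantity $\|Y\|_F^2+\|Z\|_F^2$ lies in $[0,m+n]$. Its conditional mean does not decrease in a merge, and it increases by at least $2\xi^2=1/(2m^2n^2)$ in a split. So the expected number of splits is at most $2(m+n)m^2n^2$. There are at most $m+n$ levels initially and a split creates at most three, which bounds the number of merges. At termination $Y$ and $Z$ are projectors with the original traces. Optional stopping gives the last claim.
\end{proof}

The complete method is Algorithm~\ref{alg_tls}.

\begin{algorithm}[ht]
\caption{Randomized TLS for the separable model}\label{alg_tls}
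\begin{algorithmic}[1]
\Require $A$, $B$, $C$, ranks $p$ and $q$, a tolerance $\varepsilon>0$.
\Ensure A feasible point $(E,F,G,X)$ of \eqref{TLS}.
\State Compute $(Y,Z)\in\mathcal F$ with $h_{1/2}(Y,Z)\le\min_{\mathcal F}h_{1/2}+\varepsilon/3$.
\State Obtain $(P,Q)$ from $(Y,Z)$ by Algorithm~\ref{alg_round}.
\State Form a feasible point of cost at most $f(P,Q)+\varepsilon/3$ by Lemma~\ref{lem_sub}.
\end{algorithmic}
\end{algorithm}

\section{Error Analysis}\label{sec_error}

Our first bound needs no assumption on the data.

\begin{thm}\label{thm_ratio}
The output of Algorithm~\ref{alg_tls} satisfies
\[
\mathbb E\big(\|E\|_F^2+\|F\|_F^2+\|G\|_F^2\big)\le\frac{1+\sqrt2}{2}\,f_*+\varepsilon .
\]
The expected number of arithmetic operations and SVDs is polynomial in the dimensions and $\log(2+\omega/\varepsilon)$.
\end{thm}

\begin{proof}
For $\theta=1/2$ the bracket in \eqref{hform} is $(y_i^2+z_j^2)/(y_i+z_j)$. For $y\ge z\ge0$,
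\[
(1+\sqrt2)(y^2+z^2)-2y(y+z)=(\sqrt2-1)\big(y-(1+\sqrt2)z\big)^2\ge0 .
\]
Comparing \eqref{hform} with \eqref{fhat} term by term, we get $\hat f\le\frac{1+\sqrt2}2h_{1/2}$. Lemmas~\ref{lem_h} and~\ref{lem_round} now give $\mathbb Ef(P,Q)\le\frac{1+\sqrt2}2(f_*+\varepsilon/3)$. The last step of the algorithm adds at most $\varepsilon/3$.
\end{proof}

\begin{rem}
The constant is exactly the worst ratio between $f_*$ and $\min h_{1/2}$. Take $A=C=0$, $B=I_n$ and $p\le q$, and put $y=1-p/n$, $z=1-q/n$. Then $f_*=ny$, while $h_{1/2}(yI,zI)=n(y^2+z^2)/(y+z)$. The quotient tends to $(1+\sqrt2)/2$ as $z/y\to\sqrt2-1$.
\end{rem}

We turn to exact solutions. Call $(P,Q)$ a \emph{partial minimizer} if $P$ minimizes $f(\cdot,Q)$ and $Q$ minimizes $f(P,\cdot)$. By \eqref{f}, this means that $P$ and $Q$ project onto dominant eigenspaces of
\begin{equation}\label{als}
AA^\T+BQB^\T\qquad\text{and}\qquad CC^\T+B^\T PB,
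\end{equation}
respectively. \emph{Alternating minimization} updates $P$ and $Q$ in turn by these two rules. In orthonormal bases adapted to $P,P^\perp$ and to $Q,Q^\perp$, write
\[
A=\begin{bmatrix}A_1\\A_2\end{bmatrix},\quad
C=\begin{bmatrix}C_1\\C_2\end{bmatrix},\quad
B=\begin{bmatrix}B_{11}&B_{12}\\B_{21}&B_{22}\end{bmatrix},\quad
\begin{aligned}\Lambda&=A_1A_1^\T+B_{11}B_{11}^\T,\\ \Gamma&=C_1C_1^\T+B_{11}^\T B_{11}.\end{aligned}
\]

\begin{lem}\label{lem_partial}
Suppose that $\rho_A,\rho_C<1$ and that $(P,Q)$ is a partial minimizer. Then $\rank A_1=p$ and $\rank C_1=q$. Moreover, with $K_A=(I-\tau_A\Lambda^{-1/2})B_{11}$ and $K_C=B_{11}(I-\tau_C\Gamma^{-1/2})$,
\begin{align}
K_AK_A^\T&\preceq\Lambda-\alpha I,& B_{21}^\T B_{21}+\tau_A^2B_{11}^\T\Lambda^{-1}B_{11}&\preceq\tau_A^2I,\label{left}\\
K_C^\T K_C&\preceq\Gamma-\gamma I,& B_{12}B_{12}^\T+\tau_C^2B_{11}\Gamma^{-1}B_{11}^\T&\preceq\tau_C^2I.\label{right}
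\end{align}
\end{lem}

\begin{proof}
The first matrix in \eqref{als} is block diagonal, with dominant block $\Lambda$, and it lies between $AA^\T$ and $M$. Therefore $\Lambda\succeq\alpha I$, $\|[A_2,B_{21}]\|\le\tau_A$, and the rows of $[A_2,B_{21}]$ are orthogonal to those of $[A_1,B_{11}]$. It follows that
\[
[A_2,B_{21}]^\T[A_2,B_{21}]\preceq\tau_A^2\big(I-[A_1,B_{11}]^\T\Lambda^{-1}[A_1,B_{11}]\big).
\]
The second diagonal block of this inequality is the second claim in \eqref{left}.

Put $J=(I-\tau_A^2\Lambda^{-1})^{1/2}$, which is positive definite because $\alpha>\tau_A^2$. The first diagonal block gives $A^\T A\preceq A_1^\T J^2A_1+\tau_A^2I$, so $\sigma_p^2(JA_1)\ge\alpha-\tau_A^2$. Since $JA_1$ has $p$ rows, $\rank A_1=p$ and $JA_1A_1^\T J\succeq(\alpha-\tau_A^2)I$. Consequently,
\[
JB_{11}B_{11}^\T J=\Lambda-\tau_A^2I-JA_1A_1^\T J\preceq\Lambda-\alpha I .
\]
Finally, $K_A=J'JB_{11}$ with $J'=(I-\tau_A\Lambda^{-1/2})^{1/2}(I+\tau_A\Lambda^{-1/2})^{-1/2}$. This matrix commutes with $\Lambda$ and satisfies $0\preceq J'\preceq I$. Hence $K_AK_A^\T\preceq J'(\Lambda-\alpha I)J'\preceq\Lambda-\alpha I$. The claims for $C$ follow by transposing the model.
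\end{proof}

By Lemmas~\ref{lem_sub} and~\ref{lem_partial}, the infimum in \eqref{TLS} is attained whenever $\rho_A,\rho_C<1$. Inside the unit disk much more is true.

\begin{thm}\label{thm_exact}
Suppose that $\chi=1-\rho_A^2-\rho_C^2>0$, and let $\theta=\gamma/(\alpha+\gamma)$. Then $f$ has exactly one partial minimizer $(P,Q)$, and for all $(Y,Z)\in\mathcal F$,
\begin{equation}\label{growth}
h_\theta(Y,Z)\ge f(P,Q)+\frac\chi2\big(\alpha\|Y-P^\perp\|_F^2+\gamma\|Z-Q^\perp\|_F^2\big).
\end{equation}
Consequently:
\begin{itemize}
\item[\rm(i)] Problem \eqref{TLS} has a unique optimal correction, given by \eqref{sol}. In the untruncated case $X$ is unique as well.
\item[\rm(ii)] Alternating minimization converges to $(P,Q)$ from every starting pair.
\item[\rm(iii)] $\min_{\mathcal F}h_\theta=f_*$. If $h_\theta(Y,Z)\le f_*+\varepsilon$, and $\hat P,\hat Q$ are projectors of ranks $p,q$ nearest to $I-Y$ and $I-Z$ in the Frobenius norm, then
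\[
\alpha\|\hat P-P\|_F^2+\gamma\|\hat Q-Q\|_F^2\le8\varepsilon/\chi .
\]
\end{itemize}
\end{thm}

\begin{proof}
Let $(P,Q)$ be any partial minimizer. One exists, since $f$ has a global minimizer. With the notation of Lemma~\ref{lem_partial}, define
\[
D_1=\theta K_A+\bt\tau_CB_{11}\Gamma^{-1/2},\qquad
D_2=\bt K_C+\theta\tau_A\Lambda^{-1/2}B_{11}.
\]
Then $D_1+D_2=B_{11}$, so
\[
T_1=\begin{bmatrix}D_1/\theta&B_{12}/\theta\\0&B_{22}\end{bmatrix},\qquad
T_2=\begin{bmatrix}D_2/\bt&0\\B_{21}/\bt&B_{22}\end{bmatrix}
\]
is a splitting. It satisfies $\Delta(P,Q)=0$.

The $(1,2)$ block of $M'$ is $A_1A_2^\T+B_{11}B_{21}^\T$, which vanishes at a partial minimizer. The $(1,1)$ block is
\[
M'_{11}=\Lambda-\frac1\theta D_1D_1^\T-\frac{\bt}{\theta}B_{12}B_{12}^\T .
\]
By the convexity of $D\mapsto DD^\T$,
\[
D_1D_1^\T\preceq\theta K_AK_A^\T+\bt\tau_C^2B_{11}\Gamma^{-1}B_{11}^\T .
\]
We insert the first inequality of \eqref{left} and the second of \eqref{right}. Since $\bt/\theta=\alpha/\gamma$, we obtain
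\[
M'_{11}\succeq\Big(\alpha-\frac{\bt}{\theta}\tau_C^2\Big)I=\alpha(1-\rho_C^2)I=(\tau_A^2+\alpha\chi)I .
\]
Because $M'\preceq M$, at most $p$ eigenvalues of $M'$ exceed $\tau_A^2$. The block $M'_{11}$ already accounts for $p$ of them, so $M'_{22}\preceq\tau_A^2I$.

For $(Y,Z)\in\mathcal F$, the matrices $Y_{11}$ and $I-Y_{22}$ are positive semidefinite and have the same trace. Also $\|Y-P^\perp\|_F^2\le2\tr Y_{11}$, since $\tr Y^2\le m-p$. Therefore
\[
\begin{split}
\tr(YM')-\tr(P^\perp M')&=\tr(Y_{11}M'_{11})-\tr\big((I-Y_{22})M'_{22}\big)\\
&\ge\alpha\chi\tr Y_{11}\ge\frac{\alpha\chi}2\|Y-P^\perp\|_F^2 .
\end{split}
\]
The same argument applies to $N'$ and $Z$, with $\gamma$ in place of $\alpha$. Adding the two bounds and using \eqref{h} and Lemma~\ref{lem_split}, we get \eqref{growth}.

By Lemma~\ref{lem_h}, $(P,Q)$ is then the only global minimizer of $f$. Since it was an arbitrary partial minimizer, there is no other one. Claim (i) follows from Lemmas~\ref{lem_sub} and~\ref{lem_partial}. Claim (iii) follows from \eqref{growth}, because passing to a nearest projector at most doubles the distance to $P$ or $Q$.

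For (ii), let $P_{k+1}$ minimize $f(\cdot,Q_k)$ and let $Q_{k+1}$ minimize $f(P_{k+1},\cdot)$. The values of $f$ decrease to a limit $f_\infty$. Let $(\tilde P,\tilde Q)$ be a limit point of $(P_k,Q_k)$. By continuity, $f(\tilde P,\tilde Q)=f_\infty$ and $\tilde Q$ minimizes $f(\tilde P,\cdot)$. For every $P'$ we have $f(P',Q_k)\ge f(P_{k+1},Q_k)\ge f_\infty$, so $\tilde P$ minimizes $f(\cdot,\tilde Q)$. Hence $(\tilde P,\tilde Q)=(P,Q)$, and compactness gives convergence.
\end{proof}

\begin{rem}
For rational data, $\alpha$, $\gamma$ and $\chi$ are nonzero algebraic numbers whose degrees and logarithmic heights are polynomial in the input length. By (iii), the optimal subspaces can thus be computed to accuracy $\eta$ in a number of operations polynomial in the input length and $\log(1/\eta)$.
\end{rem}

\begin{rem}
The hypothesis contains no dimensional factor. If some feasible correction has $\|[E,G]\|\le\eta$ and $\|[F,G^\T]\|\le\eta$, then $\tau_A,\tau_C\le\eta$. The theorem then applies as soon as $\sigma_p(A)$ and $\sigma_q(C)$ exceed $\sqrt2\,\eta$, however large $X$ is.
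\end{rem}

\section{Worst-Case Examples}\label{sec_ex}

The examples in this section are analytic. They show that uniqueness and tractability both fail immediately outside the unit disk.

\begin{exam}
Let $p=q=1$, $A=C=[1,0]^\T$ and $B=\left[\begin{smallmatrix}0&c\\a&0\end{smallmatrix}\right]$ with $0<a,c<1$. Then $\rho_A=a$ and $\rho_C=c$. If $P$ and $Q$ project onto the directions with angles $\phi$ and $\psi$, then
\[
f=a^2+c^2+\sin^2\phi+\sin^2\psi-(a\sin\phi\cos\psi+c\cos\phi\sin\psi)^2 .
\]
The quadratic part at the origin is $\phi^2+\psi^2-(a\phi+c\psi)^2$, which is indefinite when $a^2+c^2>1$. In that case a minimizer has $X=a\tan\phi+c\tan\psi\ne0$, where the cosines are nonzero by Lemma~\ref{lem_partial}. Since $f$ is even, both $X$ and $-X$ are TLS solutions.
\end{exam}

By coupling many copies of this sign ambiguity we obtain the following theorem.

\begin{thm}\label{thm_hard}
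Let $r_A,r_C>0$ satisfy $r_A^2+r_C^2>1$. There is a constant $\eta>0$ such that it is NP-hard to approximate $f_*$ within the factor $1+\eta$. This holds for untruncated problems with rational data, $m=n=2p=2q$, $\rho_A<\min\{r_A,1\}$ and $\rho_C<\min\{r_C,1\}$.
\end{thm}

The proof uses three known results.

\begin{lem}\emph{\cite[the $\tan2\theta$ theorem]{DK}}\label{lem_DK}
Let $\Phi$ be symmetric of order $2p$, with blocks of order $p$ satisfying $\lambda_{\min}(\Phi_{11})-\lambda_{\max}(\Phi_{22})\ge\kappa>0$. Then the dominant $p$-dimensional eigenspace of $\Phi$ is unique. Its largest principal angle $\phi$ with the span of the first $p$ coordinate vectors satisfies $\phi<\pi/4$ and $\tan2\phi\le2\|\Phi_{12}\|/\kappa$.
\end{lem}

\begin{lem}\emph{\cite{GE}}\label{lem_GE}
There is a constant $\lambda<1$ such that, for every odd prime $d$, there are unitary matrices $V_1,\dots,V_8\in\mathbb C^{d\times d}$ with $\|\frac18\sum_iV_iSV_i^*\|_F\le\lambda\|S\|_F$ whenever $\tr S=0$. They are explicit, and their entries can be computed to $b$ bits in time polynomial in $d$ and $b$.
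\end{lem}

\begin{lem}\emph{\cite{BK}}\label{lem_BK}
For a $3$-regular graph on $k$ vertices, let $u$ be the least number of edges left uncut by a bipartition. There is a constant $c_0>0$ such that computing $u$ with additive error at most $c_0k$ is NP-hard.
\end{lem}

We first embed a quartic matrix problem into \eqref{TLS}, close to the unit circle. Fix $\theta\in(0,1)$. For symmetric $R,K_1,K_2\in\mathbb R^{p\times p}$ and arbitrary $\Xi\in\mathbb R^{p\times p}$, let
\begin{equation}\label{L}
\begin{split}
\Pi_R(\Xi)&=\theta\|R\Xi-\Xi^\T R\|_F^2+\bt\|R\Xi^\T-\Xi R\|_F^2,\\
\mathcal L(\Xi)&=\tfrac12\|\Xi\Xi^\T-K_1\|_F^2+\tfrac12\|\Xi^\T\Xi-K_2\|_F^2+\Pi_R(\Xi).
\end{split}
\end{equation}
Define symmetric matrices $G_1$ and $G_2$ by
\begin{equation}\label{G}
\bt(2G_1+R^2)-2\theta R^2=-K_1,\qquad \theta(2G_2+R^2)-2\bt R^2=-K_2 .
\end{equation}
For small $\delta>0$, put $J_i=I+\delta^2G_i$ and
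\begin{equation}\label{data}
A=\sqrt{\bt}\begin{bmatrix}J_1\\-\delta RJ_1^{-1}\end{bmatrix},\qquad
C=\sqrt{\theta}\begin{bmatrix}J_2\\-\delta RJ_2^{-1}\end{bmatrix},\qquad
B=\begin{bmatrix}\delta R&\theta I\\ \bt I&\delta R\end{bmatrix}.
\end{equation}
Let $q=p$, $P_0=\diag(I_p,0)$ and $f_0=f(P_0,P_0)$.

\begin{lem}\label{lem_quartic}
For all sufficiently small $\delta$, the data \eqref{data} satisfy $\rho_A^2=\bt+O(\delta)$, $\rho_C^2=\theta+O(\delta)$, $f_0\le2p$ and
\[
f_*=f_0+\delta^4\big(\min\mathcal L-\mathcal L(0)\big)+O(\delta^6p).
\]
The admissible range of $\delta$ and the implied constants depend only on $\theta$ and on a bound for $\|R\|,\|K_1\|,\|K_2\|$.
\end{lem}

\begin{proof}
At $\delta=0$ we have $\alpha=\bt$, $\tau_A=\bt$, $\gamma=\theta$, $\tau_C=\theta$ and $f_0=(\theta^2+\bt^2)p$. The data move by $O(\delta)$ in the spectral norm, which gives the first three claims. In the rest of the proof, blocks refer to the coordinates in \eqref{data}.

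\emph{Step 1: minimizers are close to $(P_0,P_0)$.} Let $(P,Q)$ minimize $f$, and put $\mu=\|P_{12}\|$ and $\nu=\|Q_{12}\|$. The matrix $\Phi=AA^\T+BQB^\T$ satisfies
\[
\Phi_{11}\succeq\big(\bt-O(\delta^2)\big)I,\qquad
\Phi_{22}\preceq\big(\bt^2+O(\delta\nu+\delta^2)\big)I,
\]
\[
\Phi_{12}=\theta\bt Q_{21}-\delta\bt R(I-Q_{11})+\delta\theta Q_{22}R+\delta^2RQ_{12}R .
\]
So Lemma~\ref{lem_DK} applies with $\kappa=\theta\bt-O(\delta\nu+\delta^2)$. It applies in the same way to $CC^\T+B^\T PB$. The largest angles $\phi,\psi$ of $P,Q$ with $P_0$ are thus below $\pi/4$. Hence $\mu=\frac12\sin2\phi$, $\nu=\frac12\sin2\psi$, and $\|I-Q_{11}\|=\|Q_{22}\|=\sin^2\psi\le2\nu^2$. The bound in Lemma~\ref{lem_DK} now gives
\[
\mu(1+2\mu^2)\le\frac{\mu}{\sqrt{1-4\mu^2}}=\tfrac12\tan2\phi\le\nu\big(1+O(\delta\nu+\delta^2)\big),
\]
and likewise with $\mu$ and $\nu$ exchanged. For $\zeta=\max\{\mu,\nu\}$ we get $\zeta^2=O(\delta\zeta+\delta^2)$, that is, $\zeta=O(\delta)$. Therefore
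\begin{equation}\label{graph}
\mathcal R(P^\perp)=\mathcal R\begin{bmatrix}\Theta\\I\end{bmatrix},\qquad
\mathcal R(Q^\perp)=\mathcal R\begin{bmatrix}\Psi\\I\end{bmatrix},\qquad
\|\Theta\|,\|\Psi\|=O(\delta),
\end{equation}
where $\mathcal R$ denotes the range.

\emph{Step 2: expansion of $f$.} Let $(P,Q)$ be any pair of the form \eqref{graph}. We use the splitting
\[
T_1=T^\T,\qquad T_2=T,\qquad T=\begin{bmatrix}\delta R&0\\I&\delta R\end{bmatrix}.
\]
Direct multiplication in \eqref{MN} gives
\[
\begin{split}
M'&=\bt^2I+\bt\delta^2\diag\big(2G_1+R^2+\delta^2G_1^2,\ R^2+RJ_1^{-2}R\big),\\
N'&=\theta^2I+\theta\delta^2\diag\big(2G_2+R^2+\delta^2G_2^2,\ R^2+RJ_2^{-2}R\big).
\end{split}
\]
The matrix $P^\perp-P_0^\perp$ has trace zero. Its diagonal blocks are $\Theta\Theta^\T$ and $-\Theta^\T\Theta$, up to $O(\delta^4)$ in the spectral norm. The same holds for $Q^\perp$ with $\Psi$. Since $\Delta(P_0,P_0)=0$, Lemma~\ref{lem_split} yields
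\begin{equation}\label{expand}
\begin{split}
f(P,Q)-f_0={}&\bt\delta^2\tr\big((2G_1+R^2)\Theta\Theta^\T-2R^2\Theta^\T\Theta\big)\\
&+\theta\delta^2\tr\big((2G_2+R^2)\Psi\Psi^\T-2R^2\Psi^\T\Psi\big)+\Delta(P,Q)+O(\delta^6p).
\end{split}
\end{equation}
The bases in \eqref{graph} and the complementary bases $[I,-\Theta]^\T$, $[I,-\Psi]^\T$ have singular values $1+O(\delta^2)$. Hence
\[
\Delta(P,Q)=\big(1+O(\delta^2)\big)\big(\theta\|r_1\|_F^2+\bt\|r_2\|_F^2+\theta\bt\|r_3\|_F^2\big),
\]
where
\[
r_1=\delta(R\Theta-\Psi R)-\Psi\Theta,\qquad
r_2=\delta(R\Psi-\Theta R)-\Theta\Psi,\qquad
r_3=\Theta^\T-\Psi .
\]
We have $\|r_1\|,\|r_2\|=O(\delta^2)$. Replacing $\Psi$ by $\Theta^\T$ in $r_1$, $r_2$ and the traces in \eqref{expand} changes the total by $O(\delta^3\sqrt p\,\|r_3\|_F)$. After this replacement, each of $r_1,r_2$ is a skew-symmetric matrix minus a symmetric one, and the squared norms of the two parts add. With $\Xi=\Theta/\delta$ and \eqref{G}, we arrive at
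\begin{equation}\label{landau}
\begin{split}
f(P,Q)-f_0={}&\delta^4\big(\mathcal L(\Xi)-\mathcal L(0)\big)+\big(\theta\bt+O(\delta^2)\big)\|r_3\|_F^2\\
&+O\big(\delta^3\sqrt p\,\|r_3\|_F+\delta^6p\big).
\end{split}
\end{equation}

\emph{Step 3: the two bounds.} By completing the square in $\|r_3\|_F$, the last two terms of \eqref{landau} sum to at least $-O(\delta^6p)$. Together with Step~1, this gives the lower bound for $f_*$.

For the upper bound, let $\Xi$ minimize the coercive function $\mathcal L$. The equation $\nabla\mathcal L=0$ expresses $\Xi\Xi^\T\Xi$ as a fixed number of terms, each a product of $\Xi$ or $\Xi^\T$ with bounded matrices. Thus $\|\Xi\|^3=O(\|\Xi\|)$, and $\|\Xi\|=O(1)$. Now apply \eqref{landau} with $\Theta=\delta\Xi$ and $\Psi=\Theta^\T$.
\end{proof}

We also need two elementary observations. The first concerns penalties. Let $\mathcal Y\subset\mathcal X$ be nonempty compact sets of matrices. Let $\Pi$ be continuous, vanish on $\mathcal Y$, and satisfy $\Pi\ge\kappa\dist(\cdot,\mathcal Y)^2$ on $\mathcal X$. If $\varphi$ is Lipschitz on $\mathcal X$ with constant $c\sqrt p$, then
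\begin{equation}\label{penalty}
0\le\min_{\mathcal Y}\varphi-\min_{\mathcal X}(\varphi+L^2\Pi)\le\max_{t\ge0}\big(c\sqrt p\,t-\kappa L^2t^2\big)=\frac{c^2p}{4\kappa L^2}.
\end{equation}
The second concerns rounding. For symmetric $S$, the matrix $\operatorname{sign}(S)$, with $\operatorname{sign}(0)=1$, is a nearest orthogonal matrix to $S$. So for every orthogonal $\Omega$,
\begin{equation}\label{sign}
\|\Omega-\operatorname{sign}(S)\|_F\le2\|\Omega-S\|_F .
\end{equation}

\medskip
\noindent{\it Proof of Theorem~\ref{thm_hard}}\quad
Rational points are dense on the unit circle. So we can fix $\theta\in(0,1)$ with $\sqrt\theta$ and $\sqrt{\bt}$ rational, $\bt<r_A^2$ and $\theta<r_C^2$. Let $W_0$ be the adjacency matrix of a $3$-regular graph on $k$ vertices, and let $d\in[k,2k]$ be an odd prime. We will choose rational constants $L_1,L_2,\epsilon,\delta$, in this order. Each implied constant depends only on $\theta$ and on the constants chosen earlier, never on the graph.

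\emph{Step 1: a bounded number of matrices that detect diagonality.} Let $\mathcal D=\{\diag(y)\otimes I_d:y\in\mathbb R^k\}$. We construct rational matrices $U_1,\dots,U_{18}$ of order $kd$ and norm at most $2$, which commute with $\mathcal D$ and satisfy
\begin{equation}\label{rigid}
\dist(S,\mathcal D)^2=O\Big(\sum_j\|SU_j-U_jS\|_F^2\Big)\qquad\text{for all real }S .
\end{equation}
Put $U_1=I$. By Lemma~\ref{lem_GE}, every traceless $S'$ of order $d$ satisfies
\[
\sum_i\|S'V_i-V_iS'\|_F=\sum_i\|S'-V_iS'V_i^*\|_F\ge8(1-\lambda)\|S'\|_F .
\]
For real $S'$ the same bound holds with the sixteen real and imaginary parts of the $V_i$. It holds with half the constant for rational approximations $\tilde V_1,\dots,\tilde V_{16}$ of these parts within $(1-\lambda)/8$ in norm. Put $U_{j+1}=I_k\otimes\tilde V_j$.

Applying the bound to the traceless part of each $d\times d$ block of $S$, we find $Y\in\mathbb R^{k\times k}$ such that $\|S-Y\otimes I_d\|_F^2$ is bounded by the right side of \eqref{rigid}. Finally, let $U_{18}=\diag(\Sigma,\Sigma^2,\dots,\Sigma^k)$, where $\Sigma$ is the cyclic shift of order $d$. Then
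\[
\|(Y\otimes I_d)U_{18}-U_{18}(Y\otimes I_d)\|_F^2=2d\sum_{i\ne j}Y_{ij}^2=2\dist(Y\otimes I_d,\mathcal D)^2,
\]
and \eqref{rigid} follows from the triangle inequality.

\emph{Step 2: from cuts to block diagonal involutions.} Let $p=20kd$. Partition matrices of order $p$ into blocks of order $kd$, indexed by $a,b,1,\dots,18$. Let $W$ be the symmetric matrix whose only nonzero blocks are
\[
W_{aa}=W_0\otimes I_d,\qquad W_{aj}=W_{ja}^\T=L_1I,\qquad W_{bj}=W_{jb}^\T=L_1U_j\qquad(1\le j\le18).
\]
Put $\varphi(\Omega)=\frac14\|W\Omega+\Omega W\|_F^2$. Let $\mathcal S$ be the set of block diagonal, symmetric, orthogonal matrices. For $S=\diag(S_a,S_b,S_1,\dots,S_{18})\in\mathcal S$,
\[
\begin{gathered}
\varphi(S)=\tfrac14\|W_{aa}S_a+S_aW_{aa}\|_F^2+\tfrac12L_1^2e^2,\\
e^2=\sum_j\big(\|S_a+S_j\|_F^2+\|S_bU_j+U_jS_j\|_F^2\big).
\end{gathered}
\]
Let $\mathcal S_0\subset\mathcal S$ consist of the matrices with $S_a=S_b=-S_j=\diag(y)\otimes I_d$ for all $j$, where $y\in\{\pm1\}^k$. On $\mathcal S_0$ we have $e=0$, and $\varphi$ equals $2d$ times the number of edges left uncut by $y$.

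For general $S\in\mathcal S$ we have $\|S_a+S_j\|_F\le e$, and $\|S_a-S_b\|_F\le2e$ because $U_1=I$. Hence $\|S_aU_j-U_jS_a\|_F=O(e)$. By \eqref{rigid} and \eqref{sign}, $\dist(S,\mathcal S_0)=O(e)$. Since $\|W_{aa}\|\le3$, the first term of $\varphi(S)$ is $O(\sqrt p)$-Lipschitz. So \eqref{penalty} gives
\begin{equation}\label{chain1}
\min_{\mathcal S}\varphi=2du+O(p/L_1^2).
\end{equation}

\emph{Step 3: from involutions to orthogonal matrices.} Let $D=\diag(I,2I,\dots,20I)$. Then $\Pi_D$ vanishes on $\mathcal S$. The sum and the difference of the two matrices that appear in $\Pi_D(\Omega)$ are
\[
D(\Omega+\Omega^\T)-(\Omega+\Omega^\T)D\qquad\text{and}\qquad D(\Omega-\Omega^\T)+(\Omega-\Omega^\T)D .
\]
Entry by entry, the first dominates the off-diagonal blocks of $\Omega+\Omega^\T$ in absolute value, and the second dominates $\Omega-\Omega^\T$. With \eqref{sign}, this shows that $\dist(\Omega,\mathcal S)^2=O(\Pi_D(\Omega))$ for orthogonal $\Omega$. On orthogonal matrices, $\varphi$ has Lipschitz constant $2\|W\|^2\sqrt p=O(\sqrt p)$. By \eqref{penalty},
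\begin{equation}\label{chain2}
\mathcal E:=\min_{\Omega^\T\Omega=I}\big(\varphi(\Omega)+L_2^2\Pi_D(\Omega)\big)=\min_{\mathcal S}\varphi+O(p/L_2^2).
\end{equation}

\emph{Step 4: from orthogonal matrices to the quartic problem.} In \eqref{L}, take
\[
K_1=I+\epsilon W,\qquad K_2=I-\epsilon W,\qquad R=\epsilon L_2D,\qquad \epsilon\|W\|\le\tfrac12 .
\]
Write $\Xi=\Omega H$ in polar form, and put $\bar K=\frac12(\Omega^\T K_1\Omega+K_2)$. The parallelogram law gives
\[
\mathcal L(\Xi)=\|H^2-\bar K\|_F^2+\epsilon^2\big(\varphi(\Omega)+L_2^2\Pi_D(\Omega H)\big).
\]
Since $\mathcal L(I)=O(\epsilon^2p)$ and $\|\bar K-I\|=O(\epsilon)$, a minimizer satisfies
\[
\|H-I\|_F\le\|H^2-I\|_F=O(\epsilon\sqrt p).
\]
The same estimate holds for the choice $H=\bar K^{1/2}$ with any $\Omega$. In both cases $\Pi_D(\Omega H)=\Pi_D(\Omega)+O(\epsilon p)$. Therefore
\begin{equation}\label{chain3}
\min\mathcal L=\epsilon^2\mathcal E+O(\epsilon^3p).
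\end{equation}

\emph{Step 5: conclusion.} Form the data \eqref{data}. They are rational, and they can be computed in polynomial time together with $f_0$ and $\mathcal L(0)$. For small $\delta$, Lemma~\ref{lem_quartic} gives the required bounds on $\rho_A$ and $\rho_C$. We combine that lemma with \eqref{chain1}--\eqref{chain3} and $p=20kd$:
\[
\frac{f_*-f_0+\delta^4\mathcal L(0)}{2d\,\delta^4\epsilon^2}
=u+k\big(O(L_1^{-2})+O(L_2^{-2})+O(\epsilon)+O(\delta^2/\epsilon^2)\big).
\]
Choose $L_1,L_2,\epsilon,\delta$ in turn so that the total error is at most $c_0k/2$. Since $f_*\le f_0\le2p$, an estimate of $f_*$ within the factor $1+\eta$ changes the left side by at most $20\eta k/(\delta^4\epsilon^2)$. For $\eta=c_0\delta^4\epsilon^2/40$, such an estimate determines $u$ within $c_0k$. Lemma~\ref{lem_BK} completes the proof.
\hfill$\square$\par

\begin{rem}\label{rem_block}
Let $p=q$. Consider the approximation of the partially known matrix
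$\left[\begin{smallmatrix}B&A\\C^\T&?\end{smallmatrix}\right]$
by a matrix of rank at most $p$, with the squared error summed over the known entries. The infimum of this error is $f_*$.

Indeed, the column space of the upper block row of an approximant, and the row space of its left block column, have dimension at most $p$. So the error is at least $f(P,Q)$ for some pair $(P,Q)$. Conversely, let $U,V$ be orthonormal bases for the ranges of $P,Q$, and let $K$ be invertible. The matrix
\[
\begin{bmatrix}UK\\C^\T V\end{bmatrix}K^{-1}\begin{bmatrix}KV^\T&U^\T A\end{bmatrix}
\]
has rank $p$, and its error tends to $f(P,Q)$ as $K\to U^\T BV$.

Thus, when the rank is part of the input, a single missing block already rules out a polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$. Theorems~\ref{thm_ratio} and~\ref{thm_exact} apply to this problem as well.
\end{rem}

\section{Conclusion}\label{sec_con}

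For the separable model, the classical TLS condition $\rho_A<1$ is replaced by $\rho_A^2+\rho_C^2<1$. Inside this disk the optimal correction is unique and a convex relaxation finds it. Under any fixed positive bounds on the two ratios that reach outside the disk, the problem has no polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$. For all data, the randomized core reduction achieves the expected ratio $(1+\sqrt2)/2$, up to the chosen tolerance.

We have not classified the circle $\rho_A^2+\rho_C^2=1$ itself. The constant $\eta$ in Theorem~\ref{thm_hard} is very small, so the best possible approximation ratio remains open. We prove no rate for alternating minimization, and we give neither a rounding error analysis nor numerical experiments. A fast implementation for large-scale problems is the natural next step.

\end{document}
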